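# Bounded-Length Predictions Cannot Beat the Factor $n$ in Deterministic Strategyproof Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study makespan minimization for $m$ jobs on $n$ unrelated strategic machines, where the best ratio of a deterministic strategyproof mechanism is $n$. Cole, Gupta and Jangir obtain a constant ratio from correct predictions of the optimal makespan, a weight for each machine, and a machine for each job. They ask whether the size of the prediction can be made independent of $m$. We show that it cannot, when size is measured in bits. For every $n$, $K$ and $\varepsilon>0$, and all sufficiently large $m$, any $K$ deterministic strategyproof mechanisms have a *common* instance on which each has makespan at least $n-\varepsilon$ times the optimum. The mechanisms need no robustness guarantee, and they may know the optimum to within a factor $1+\varepsilon$. It also follows that universally truthful mechanisms cannot beat $n$ with a number of random bits independent of $m$. The case $K=1$ is the Nisan–Ronen conjecture, proved by Christodoulou, Koutsoupias and Kovács, and our argument gives a different proof of it.

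## 1 Introduction

In the scheduling problem of Nisan and Ronen (2001), each of $n$ machines privately knows its processing times for $m$ jobs. A mechanism collects reports, assigns the jobs and pays the machines. It should make truthful reporting a dominant strategy while keeping the makespan small. Sending each job to its fastest machine gives ratio $n$. Christodoulou, Koutsoupias and Kovács (2023) proved that no deterministic strategyproof mechanism does better.

Predictions offer a way around this bound. The ratio of a mechanism under correct predictions is its *consistency*, and its ratio under arbitrary predictions is its *robustness*. Improving on Xu and Lu (2022), Balkanski et al. (2023) achieved constant consistency and $O(n)$ robustness from predictions of all $nm$ processing times. Christodoulou, Sgouritsa and Vlachos (2024) achieved constant consistency and $O(n^2)$ robustness from a predicted schedule. Cole, Gupta and Jangir (2025) recovered $O(n)$ robustness by also predicting the optimal makespan and one dual variable per machine.

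All these mechanisms are told something about every job. Since jobs usually far outnumber machines, Cole et al. ask whether $O(n)$ predictions could suffice. We consider a much more modest goal. *Can a prediction whose length is any function of $n$, however large, give any consistency below $n$?*

### 1.1 Our Results

The answer is no. A prediction of $b$ bits selects one of $2^b$ mechanisms, so the question is whether a fixed number of mechanisms can cover one another's bad instances.

**Theorem 1.1 (Main Theorem).** *For all $n\ge2$, $K\ge1$ and $\varepsilon\in(0,1)$ there is an $m_0$ with the following property. Let $m\ge m_0$ and $T>0$, and take any $K$ deterministic strategyproof mechanisms for $n$ machines and $m$ jobs. Then there is an instance $\mathbf p$ with $T\le \mathrm{OPT}(\mathbf p)\le(1+\varepsilon)T$ on which all $K$ mechanisms have makespan at least $(n-\varepsilon)\,\mathrm{OPT}(\mathbf p)$.*

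The factor $n$ is best possible, since a single mechanism attains it. Nothing beyond determinism and strategyproofness is assumed. The mechanisms may use job labels, couple the jobs arbitrarily, and have unbounded approximation ratios.

In the next statement, as in the $\gamma$-correct predictions of Cole et al., a makespan estimate $\widehat T$ is correct if it lies in $[\mathrm{OPT},\gamma\,\mathrm{OPT}]$.

**Corollary 1.2 (Predictions).** *Fix $n\ge 2$, $\gamma>1$ and $\rho<n$. Consider deterministic mechanisms that receive an estimate $\widehat T$ and a further prediction, and are strategyproof for every value of both. Suppose the further prediction is either*

1. *a string of at most $b$ bits, or*
2. *a point of a bounded set $\Omega\subset\mathbb R^d$, where consistency must hold at every point of $\Omega$ within distance $\tau>0$ of the correct one.*

*If $b$, respectively $(d,\Omega,\tau)$, does not depend on $m$, then no such mechanism is $\rho$-consistent once $m$ is large enough.*

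The machine weights of Cole et al. lie in a bounded subset of $\mathbb R^n$. So if a fixed small error in these weights must be tolerated, deleting the per-job predictions raises the best achievable consistency from a constant all the way to $n$. This is true however the mechanism uses the remaining predictions.

**Corollary 1.3 (Random bits).** *Fix $n\ge2$, $b\ge1$ and $\rho<n$. For all large $m$, every distribution over deterministic strategyproof mechanisms with entropy at most $b$ bits has expected makespan above $\rho\,\mathrm{OPT}$ on some instance.*

With unlimited randomness, such *universally truthful* mechanisms achieve ratio $n/2+o(n)$ (Anastasiadis et al., 2026a). This also shows why Theorem 1.1 cannot come from a union bound. No distribution over instances forces every mechanism to a ratio near $n$ with probability near one. We must instead find a rare event on which the $K$ given mechanisms fail together.

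Our instances consist of a few *planted* jobs, of size about $1$ on every machine, hidden among many background jobs that are nearly free on some machine. The proof uses three ideas.

- For a suitable background distribution, the planted jobs that machine $i$ receives can be forecast without looking at its background times, unless the machine is overloaded anyway.
- The $n$ forecasts then behave like messages in a number-on-the-forehead protocol. Even jointly, and for all $K$ mechanisms, they cannot detect whether further jobs were planted. This lets us study the outcomes of many instances inside a single one.
- Inside that instance, Ramsey's theorem and a counting argument give a set of planted jobs that each mechanism places almost entirely on one machine.

**What the bound covers.** Our $m_0$ exceeds a hypergraph Ramsey number, so the growth that we prove for the prediction length is very slow. We do not rule out $O(n)$ numbers whose precision grows with $m$. Some limit on precision is unavoidable, because one exact real number can encode a whole schedule.

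### 1.2 Other Related Work

The closest result is that of Christodoulou et al. (2023), which gives the bound $n$ for one mechanism. Their proof uses multigraph instances and a characterization of mechanisms for two machines and two jobs. We use neither. We do follow them in surrounding a few important jobs with many free ones, and in perturbing times to avoid ties. Ashlagi et al. (2012) had earlier proved the bound $n$ for anonymous mechanisms.

For randomized mechanisms, Anastasiadis et al. (2026b) and Wang et al. (2026) proved a lower bound of $(n+1)/2$. To our knowledge, this was also the best lower bound for general $n$ in the setting of Corollary 1.3. Li (2026) showed that it is tight for truthfulness in expectation when $n\ge3$. These works make free jobs irrelevant by averaging the mechanism over paddings. Our second idea has a similar purpose, but averaging would destroy the determinism that we need. Chan et al. (2026) study consistency–robustness trade-offs for this problem.

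A player's menu is determined by the other players, a fact that Dobzinski (2016) and Ron et al. (2024) use for communication lower bounds in auctions. Our Lemma 3.2 applies the discrepancy method of Babai et al. (1992), and is a relative of the lower bounds for multiparty set disjointness (Lee and Shraibman, 2009; Chattopadhyay and Ada, 2008). Lemma 5.1 adapts the amplification argument behind thresholds of monotone properties (see Bollobás and Thomason, 1987).

## 2 Definitions

An instance is a matrix $\mathbf p\in\mathbb R_{>0}^{n\times m}$, with $n,m\ge2$. Its $i$th row is $\mathbf p_i$ and its other rows are $\mathbf p_{-i}$. For a vector $t$ and a set $X$, write $t(X)=\sum_{j\in X}t_j$. A schedule partitions the jobs into bundles $X_1,\dots,X_n$. The *load* of machine $i$ is $\mathbf p_i(X_i)$, the *makespan* is the largest load, and $\mathrm{OPT}(\mathbf p)$ is the least possible makespan.

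### 2.1 Strategyproofness and Menus

A deterministic mechanism maps reports to a schedule and real payments. It is *strategyproof* if each machine maximizes its payment minus its true load by reporting truthfully, whatever the others report.

Fix $i$ and $\mathbf p_{-i}$. The *menu* of machine $i$ is the set of pairs $(X,\pi)$ of a bundle and a payment that it can obtain by some report. By strategyproofness each bundle appears with at most one payment, so the menu is finite. A machine reporting $t$ receives a pair attaining

$$u(t)=\max\{\pi-t(X):(X,\pi)\text{ is in the menu}\}.$$

The function $u$ is nonincreasing in each coordinate, and $|u(t)-u(t')|\le\|t-t'\|_1$.

### 2.2 Three Standard Tools

Our random instances take countably many values, so we need no measurability assumption on the mechanisms. Let $y_1,y_2,\dots$ be finitely many independent discrete random variables, and let $f$ be a bounded function of them.

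**The Efron–Stein inequality** (Boucheron et al., 2013, Theorem 3.1). We have $\operatorname{Var}f\le\sum_j\mathbb E\operatorname{Var}_jf$, where $\operatorname{Var}_j$ is the variance over $y_j$ with the other variables fixed.

**The cube inequality** (Babai et al., 1992; Raz, 2000). Suppose there are $n$ variables. A *cylinder intersection* is an event $E=E_1\cap\dots\cap E_n$ in which $E_i$ does not depend on $y_i$. If $y_i^0,y_i^1$ are independent copies of $y_i$, then $n$ applications of Cauchy–Schwarz give

$$\big|\mathbb E[f\mathbf 1_E]\big|^{2^n}\le\mathbb E\prod_{\omega\in\{0,1\}^n}f(y_1^{\omega_1},\dots,y_n^{\omega_n}).\tag{1}$$

**Ramsey's theorem** (Ramsey, 1930). Fix $s\le s'$ and a number of colors. For large $L$, every coloring of the $s$-subsets of $[L]$ has an $s'$-set all of whose $s$-subsets have the same color.

## 3 A Distribution of Processing Times

We want times that are usually tiny, but are of size about $1$ often enough to hide a planted job. Put

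$$\alpha=\frac1{2n},\qquad\theta=m^{-1/n},\qquad h(x)=\min\{x^{-\alpha},x^{-3}\}.$$

Let $Z$ satisfy $\Pr[Z>x]=\min\{1,\theta h(x)\}$ for $x>0$. This equals $\theta h(x)$ whenever $x\ge m^{-2}$. Fix an integer $g\ge1$ and the grid $\Gamma=\{2^{a/g}:a\in\mathbb Z\}$. For $\sigma>0$, let $\mu_\sigma$ be the law of $\sigma Z$ rounded down to $\Gamma$. If $t\sim\mu_\sigma$ and $R$ is a power of two, then $Rt\sim\mu_{R\sigma}$.

### 3.1 Properties of the Distribution

**Lemma 3.1.** *Let $\sigma\le1$, and let $t,t_1,t_2,\dots$ be independent with law $\mu_\sigma$.*

*(a) If $r$ is a power of two and $R=r^{2n}$, then $Rt$ stochastically dominates $\max\{t_1,\dots,t_r\}$.*

*(b) For every $\psi\ge0$, we have $\mathbb E[\min\{t,\psi\}^2]\le48n\sigma\,\mathbb E[t\mathbf 1_{t<\psi}]+4\sigma^2m^{-4}$.*

*(c) $\mathbb E\,t\le2\sigma$ and $\mathbb E\min\{t_1,\dots,t_n\}\le3\sigma/m$.*

*(d) For $x\in\Gamma$ with $x\ge1$, we have $\Pr[t=x]=\theta\sigma^3(1-2^{-3/g})x^{-3}$.*

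*Proof.* (a) We have $h(x/R)\ge R^\alpha h(x)=rh(x)$. So the maximum of $r$ copies of $Z$ exceeds $x$ with probability at most $\min\{1,r\theta h(x)\}\le\Pr[RZ>x]$. Rounding is monotone and commutes with multiplication by $R$.

(b) We first show that

$$\mathbb E[\min\{Z,\psi\}^2]\le24n\,\mathbb E[Z\mathbf 1_{Z<\psi}]+4m^{-4}.\tag{2}$$

This is clear if $\psi<2m^{-2}$. Otherwise let $s=\min\{\psi,1\}\ge2m^{-2}$. Then

$$\mathbb E[\min\{Z,\psi\}^2]\le2\theta\int_0^\psi xh(x)\,dx\le4\theta s^{2-\alpha}\le4\theta s^{1-\alpha},$$

while

$$\mathbb E[Z\mathbf 1_{Z<\psi}]\ge\frac s2\Pr\Big[\frac s2<Z<s\Big]=\frac{2^\alpha-1}2\,\theta s^{1-\alpha}\ge\frac{\theta s^{1-\alpha}}{6n}.$$

This proves (2). Now apply (2) with $\psi/\sigma$ in place of $\psi$, and use $\sigma Z/2\le t\le\sigma Z$.

(c) We have $\mathbb EZ\le\theta\int_0^\infty h\le2$. The minimum of $n$ copies of $Z$ has mean at most $\theta^n\int_0^\infty h^n\le3/m$.

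(d) For $x\ge1\ge\sigma$ we have $\Pr[\sigma Z\ge x]=\theta\sigma^3x^{-3}$. Subtract the values at consecutive grid points. $\square$

### 3.2 Hiding a Job

Consider an $n\times w$ matrix $\mathbf y$ with independent discrete entries, identically distributed within each row. Let $V$ be a set of values, and let $q_i>0$ be the probability that an entry of row $i$ lies in $V$. Form $\mathbf y'$ by choosing a uniformly random column and redrawing each of its entries conditioned on lying in $V$.

**Lemma 3.2 (Hiding).** *Let $q=\prod_iq_i$, $q_*=\max_iq_i$ and $\kappa=\min\{1,wq\}$. For every event $E$ that is a cylinder intersection in the $n$ rows,*

$$\big|\Pr[\mathbf y'\in E]-\Pr[\mathbf y\in E]\big|\le2^{n+1}\kappa^{-1}q_*^{1/2^n}.$$

*Proof.* Let $I_j$ indicate that all entries of column $j$ lie in $V$. The law of $\mathbf y'$ has density $\frac1w\sum_jI_j/q$ with respect to that of $\mathbf y$. So the difference of probabilities is $\mathbb E[f\mathbf 1_E]$, where $f=\frac1w\sum_j(I_j/q-1)$.

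Expand the right side of (1). Each term chooses a column for every $\omega\in\{0,1\}^n$, and so partitions $\{0,1\}^n$ into classes that chose the same column. Columns are independent, so the expectation of the term factors over the classes. A class $B$ that chose column $j$ contributes

$$\mathbb E\prod_{\omega\in B}(I_j^\omega/q-1),$$

where $I_j^\omega$ is $I_j$ evaluated on the rows $y_1^{\omega_1},\dots,y_n^{\omega_n}$. This is zero if $|B|=1$.

Suppose $|B|\ge2$, and expand the product over subsets $B'\subseteq B$. If $|B'|\ge2$, then $B'$ involves at least one copy of every row and both copies of some row. Hence

$$\mathbb E\prod_{\omega\in B'}(I_j^\omega/q)\le q^{1-|B'|}q_*\le q^{1-|B|}q_*.$$

If $|B'|\le1$, this expectation is $1$, which obeys the final bound because $q\le q_*$. So the class contributes at most $2^{|B|}q^{1-|B|}q_*$ in absolute value.

A partition with $d$ classes arises from at most $w^d$ choices of columns. Including the factor $w^{-2^n}$, its total contribution is at most

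$$2^{2^n}(wq)^{d-2^n}q_*^d\le(2/\kappa)^{2^n}q_*.$$

There are at most $(2^n)^{2^n}$ partitions. Summing and taking the $2^n$-th root proves the lemma. $\square$

## 4 The Instances and the Forecasts

We will derive the results of Section 1.1 from the following statement.

**Theorem 4.1.** *Fix $n\ge2$, $K\ge1$, an integer $N>n^2$ and $\varepsilon\in(0,1)$. For all sufficiently large $m$, any $K$ deterministic strategyproof mechanisms admit an instance in which*

1. *some $N$ jobs have all their processing times in $[1,1+\varepsilon]$;*
2. *the other jobs satisfy $\sum_j\min_ip_{ij}\le1$; and*
3. *every one of the mechanisms has makespan at least $N-n^2$.*

### 4.1 The Instances

Choose the following constants in order. None depends on $m$ or on the mechanisms.

- Take $L\ge4N$ such that every coloring of the $2N$-subsets of $[L]$ with $(2N+1)^{2NnK}$ colors has a monochromatic set of size $4N$. Put $\delta=2^{-L-3}$ and $\eta=\delta/(5nK)$.
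- Take a power of two $r\ge4/\eta$ and an integer $D\ge3/\eta$. Put $R=r^{2n}$ and $C=4LR^{D+2}$.
- Take an integer $G\ge8\cdot4^L/\eta$, then an integer $g\ge1$ with $2^{G/g}\le1+\varepsilon$, and then $\zeta\in(0,1)$ with $6\zeta<2^{1/g}-1$.
- Take $\sigma>0$ with $200nC\sigma\,2^L/\zeta^2\le\eta$. This implies $2L\sigma/\zeta\le\eta$ and $3\sigma\le\delta$.

Let $V=\{2^{a/g}:a=0,\dots,G-1\}\subset[1,1+\varepsilon]$. Let $\nu$ be the distribution on $V$ with $\nu(x)$ proportional to $x^{-3}$. Each point has $\nu$-probability at most $8/G$. By Lemma 3.1(d), for every $\sigma'\le1$, conditioning $\mu_{\sigma'}$ on $V$ gives $\nu$, and

$$\mu_{\sigma'}(V)=c_V\,\theta\,\sigma'^3,\qquad\text{where }c_V=1-2^{-3G/g}.\tag{3}$$

Split the jobs into $L$ blocks, each of size at least $m/(2L)$. Make the following choices independently.

- For each machine $i$, draw a *level* $\ell_i$ uniformly from $[D]$. Also draw a vector $t_i^\circ$ of $m$ independent entries with law $\mu_{\sigma R^{-D}}$.
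- For each block $e\in[L]$, draw a job $j_e$ uniformly from the block, and draw values $v_{1e},\dots,v_{ne}$ from $\nu$.

The *background row* of machine $i$ is $R^{\ell_i}t_i^\circ$. Given $\ell_i$, its entries are independent with law $\mu_{\sigma_i}$, where $\sigma_i=\sigma R^{\ell_i-D}\le\sigma$.

For $Q\subseteq[L]$, the instance $\mathbf p^Q$ is the background matrix with entry $(i,j_e)$ replaced by $v_{ie}$, for all $i$ and all $e\in Q$. Its *planted jobs* are $J(Q)=\{j_e:e\in Q\}$.

### 4.2 The Forecasts

Fix a mechanism $k$, a machine $i$ and an instance $\mathbf p$. Let $u$ be the utility function of the menu that mechanism $k$ offers machine $i$ at $\mathbf p_{-i}$. The medians and expectations below are taken over fresh random vectors, with this menu held fixed.

**Status.** For $a\in\mathbb Z$, let $y_a$ be the smallest median of $u(R^at^\circ)$, where $t^\circ$ has independent entries with law $\mu_{\sigma R^{-D}}$. The pair $(k,i)$ is *light* if $y_{\ell_i-2}-y_{\ell_i+1}\le C$, and *heavy* otherwise.

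**Truncated menu.** Put $\pi_0=y_{\ell_i+1}-2L$. Delete from the menu all pairs with payment above $\pi_0+4C$, and add the pair $(\emptyset,\pi_0)$. For $S\subseteq[L]$, define

$$f_S(t)=\max\{\pi-t(X):(X,\pi)\text{ is in the truncated menu and }X\cap J(S)=\emptyset\}.$$

**Forecast.** The *score* of $S$ is

$$F(S)=\mathbb E\,f_S(t)+\sum_{e\in S}v_{ie},$$

where $t$ has independent entries with law $\mu_{\sigma_i}$. It estimates, up to a common shift, the utility of declining the planted jobs $J(S)$. Order the subsets of $[L]$ by score, breaking ties by a fixed total order. The *forecast* for $Q\subseteq[L]$ is

$$A_{k,i}(Q)=Q\setminus(\text{the highest subset of }Q\text{ in this order}).\tag{4}$$

Let $\Phi_Q(\mathbf p)$ be the list of the statuses and the sets $A_{k,i}(Q)$, over all $k$ and $i$. Two properties follow directly from the definitions.

- **(P1)** The entries of $\Phi_Q(\mathbf p)$ for machine $i$ are determined by $\mathbf p_{-i}$, by $\ell_i$, and by $(j_e,v_{ie})_{e\in Q}$.
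- **(P2)** For a given $\mathbf p$, the statuses and the orders do not depend on $Q$.

## 5 The Analysis

The analysis has three steps. We first show that $\Phi_Q(\mathbf p^Q)$ describes what the mechanisms do on $\mathbf p^Q$. We next show that $\Phi_Q(\mathbf p^Q)$ and $\Phi_Q(\mathbf p^{[L]})$ have nearly the same law. Finally, we use the single instance $\mathbf p^{[L]}$ to find a set $Q$ that is bad for every mechanism.

### 5.1 Accuracy

Fix a menu, and write $u_a=u(R^at^\circ)$. The random sequence $(u_a)_{a\in\mathbb Z}$ is nonincreasing, and $y_a$ is a median of $u_a$.

**Lemma 5.1.** *For every $a$, we have $u_{a-1}\ge y_a\ge u_{a+1}$ with probability at least $1-2/r$.*

*Proof.* Apply Lemma 3.1(a) independently in each coordinate. This couples $r$ independent copies of $R^at^\circ$ with one copy of $R^{a+1}t^\circ$ that dominates all of them. Since $u$ is nonincreasing, for all $a$ and $y$,

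$$\Pr[u_{a+1}\ge y]\le\Pr[u_a\ge y]^r,$$

and the same holds with "$>y$" on both sides. Therefore $\Pr[u_{a+1}>y_a]\le2^{-r}\le1/r$ and $\Pr[u_{a-1}\ge y_a]\ge2^{-1/r}\ge1-1/r$. $\square$

**Lemma 5.2.** *Fix the menu, the level $\ell_i$ and the jobs $j_e$. If $t$ has independent entries with law $\mu_{\sigma_i}$, then $\operatorname{Var}f_S(t)\le200nC\sigma$ for every $S$.*

*Proof.* We have $\pi_0\le f_S\le\pi_0+4C$. Since all payments are at most $\pi_0+4C$, every maximizing pair $(X,\pi)$ has $t(X)\le4C$.

Fix all coordinates but $t_j$. Separating the bundles that contain $j$ from those that do not, we can write $f_S$ as a constant minus $\min\{t_j,\psi_j\}$, where $\psi_j\ge0$ does not depend on $t_j$. If $t_j<\psi_j$, then every maximizing bundle contains $j$. Hence $\sum_jt_j\mathbf 1_{t_j<\psi_j}\le4C$ for every $t$. The Efron–Stein inequality and Lemma 3.1(b) give

$$\operatorname{Var}f_S\le\sum_j\mathbb E[\min\{t_j,\psi_j\}^2]\le48n\sigma\cdot4C+4\sigma^2m^{-3}\le200nC\sigma.\qquad\square$$

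**Lemma 5.3 (Accuracy).** *Fix $Q\subseteq[L]$. With probability at least $1-\delta$, the list $\Phi_Q(\mathbf p^Q)$ and the schedules on $\mathbf p^Q$ satisfy the following for all $k$ and $i$.*

*(a) If $(k,i)$ is heavy, then mechanism $k$ gives machine $i$ a load greater than $2L$.*

*(b) If $(k,i)$ is light, then the planted jobs that mechanism $k$ gives machine $i$ are exactly $J(A_{k,i}(Q))$.*

*Proof.* It suffices to bound the failure probability for one pair $(k,i)$ by $5\eta$. Condition on the jobs $j_e$ and on all variables of the other machines. This fixes the menu. The variables $\ell=\ell_i$, $t^\circ=t_i^\circ$ and $v_e=v_{ie}$ remain independent. Let $t=R^\ell t^\circ$ be the background row, and let $t^Q$ be row $i$ of $\mathbf p^Q$.

Call $a\in[D]$ *flat* if $u_a-u_{a+D+2}\le C$. Call it *exceptional* if it is flat and $u_{a-3}-u_{a+2}>C$. Each of the following events fails with probability at most $\eta$.

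**(E1)** $u_{\ell-3}\ge y_{\ell-2}\ge u_{\ell-1}$ and $u_\ell\ge y_{\ell+1}\ge u_{\ell+2}$.

By Lemma 5.1, this fails with probability at most $4/r$.

**(E2)** $\ell$ is not exceptional.

Fix $t^\circ$, and let $a_0$ be the smallest flat index, if there is one. For $a_0+3\le a\le D$, monotonicity gives $u_{a-3}-u_{a+2}\le u_{a_0}-u_{a_0+D+2}\le C$. So at most three of the $D$ indices are exceptional.

**(E3)** $t(J(Q))\le\zeta$.

By Lemma 3.1(c) and Markov's inequality, this fails with probability at most $2L\sigma/\zeta$.

**(E4)** $|f_S(t)+v(S)-F(S)|\le\zeta$ for all $S\subseteq Q$.

Condition on $\ell$, and use Lemma 5.2, Chebyshev's inequality and a union bound over at most $2^L$ sets.

**(E5)** $|F(S)-F(S')|>3\zeta$ for all distinct $S,S'\subseteq Q$.

Choose $e$ in exactly one of $S$ and $S'$, and fix everything except $v_e$. A violation confines $v_e$ to an interval of length $6\zeta$, which contains at most one point of $V$. A union bound gives failure probability at most $4^L\cdot8/G$.

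Assume all five events hold. Let $(X,\pi)$ be the pair that machine $i$ receives. By (E3) we have $t\le t^Q$. Also $\|t^Q-t\|_1\le2L$, so

$$\pi-t^Q(X)=u(t^Q)\ge u_\ell-2L.\tag{5}$$

*The heavy case.* By (E1), $u_{\ell-3}-u_{\ell+2}\ge y_{\ell-2}-y_{\ell+1}>C$. By (E2), $\ell$ is therefore not flat. Suppose that $t^Q(X)\le2L$. Then

$$u_{\ell+D+2}\ge\pi-R^{D+2}t(X)\ge\pi-2LR^{D+2},$$

while (5) gives $u_\ell\le\pi+2L$. So $u_\ell-u_{\ell+D+2}\le C$, a contradiction. This proves (a).

*The light case.* We first check that $(X,\pi)$ survives the truncation. By (5) and (E1),

$$\pi-t^Q(X)\ge\pi_0.\tag{6}$$

Using $t\le t^Q$, $R\ge2$, (E1) and lightness,

$$\pi-\tfrac12t^Q(X)\le\pi-t(X)/R\le u_{\ell-1}\le y_{\ell-2}\le\pi_0+2L+C\le\pi_0+2C.$$

Doubling this and subtracting (6) gives $\pi\le\pi_0+4C$. So $(X,\pi)$ lies in the truncated menu. It is optimal there at $t^Q$, because it is optimal in the original menu and, by (6), at least as good as the added pair.

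Let $S^*=\{e\in Q:j_e\notin X\}$. By (E3), $t^Q(X)\ge t(X)-\zeta+v(Q\setminus S^*)$. With (E4), this gives

$$\pi-t^Q(X)\le f_{S^*}(t)+\zeta-v(Q\setminus S^*)\le F(S^*)-v(Q)+2\zeta.$$

For any $S\subseteq Q$, a bundle $X'$ attaining $f_S(t)$ has $t^Q(X')\le t(X')+v(Q\setminus S)$. By optimality of $(X,\pi)$ and (E4),

$$\pi-t^Q(X)\ge f_S(t)-v(Q\setminus S)\ge F(S)-v(Q)-\zeta.$$

Thus $F(S^*)\ge F(S)-3\zeta$ for all $S\subseteq Q$. By (E5), $S^*$ is the unique subset of $Q$ of highest score. This proves (b). $\square$

### 5.2 Stability

**Lemma 5.4 (Stability).** *For all sufficiently large $m$ and every $Q\subseteq[L]$, the laws of $\Phi_Q(\mathbf p^Q)$ and $\Phi_Q(\mathbf p^{[L]})$ are within total variation distance $\delta$. The required size of $m$ does not depend on the mechanisms.*

*Proof.* We plant the jobs outside $Q$ one at a time. Let $Q\subseteq Q'\subset[L]$ and $e\notin Q'$. Condition on the levels and on all variables of the blocks other than $e$. Then $\mathbf p^{Q'}$ and $\mathbf p^{Q'\cup\{e\}}$ agree outside block $e$. Inside it, they are distributed as $\mathbf y$ and $\mathbf y'$ in Lemma 3.2.

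For any list $\phi$, the event $\Phi_Q=\phi$ is a cylinder intersection in the rows of block $e$. This follows from (P1), since $e\notin Q$. By (3), the parameters of Lemma 3.2 satisfy

$$q_*\le m^{-1/n},\qquad wq\ge\frac m{2L}\,\theta^n\big(c_V\sigma^3R^{-3D}\big)^n=\frac{(c_V\sigma^3R^{-3D})^n}{2L}=:\kappa_0.$$

The constant $\kappa_0\in(0,1)$ does not depend on $m$. So planting one more job changes the probability of $\phi$ by at most $2^{n+1}\kappa_0^{-1}m^{-1/(n2^n)}$. There are at most $L$ steps and at most $2^{(L+1)nK}$ lists, so the total change tends to zero as $m$ grows. $\square$

### 5.3 Finding a Lopsided Set

The next lemma is purely combinatorial. Call $n$ total orders on the subsets of $[L]$ a *partition system* if, for every $Q\subseteq[L]$, the sets

$$A_i(Q)=Q\setminus(\text{the highest subset of }Q\text{ in order }i),\qquad i\in[n],$$

partition $Q$. Empty parts are allowed.

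**Lemma 5.5.** *Given at most $K$ partition systems, there is a set $Q\subseteq[L]$ of size $N$ such that each system has $|A_i(Q)|\ge N-n^2$ for some $i$.*

*Proof.* Color each $2N$-subset of $[L]$ by the list of sizes $|A_i(Q)|$, over all systems, all $i$, and all its nonempty initial segments $Q$. Take a monochromatic set of size $4N$, and let $H$ consist of its $2N$ smallest elements. Every $Q\subseteq H$ is an initial segment of a $2N$-subset of the monochromatic set. So for $Q\subseteq H$, each size $|A_i(Q)|$ depends only on $|Q|$. We show that any $N$-subset of $H$ works.

Fix a system, and write $c_i(s)=|A_i(Q)|$ for $Q\subseteq H$ of size $s$. Then $\sum_ic_i(s)=s$. If $e\in A_i(Q)$, the highest subset of $Q$ avoids $e$, so it is also the highest subset of $Q\setminus\{e\}$. Hence $A_i(Q\setminus\{e\})=A_i(Q)\setminus\{e\}$. It follows that

$$c_i(s+1)\in\{c_i(s)+1,\ 0\}\qquad(0\le s<2N).$$

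We thus have $n$ counters. At each step every counter either goes up by one or resets to zero, and their sum goes up by exactly one.

A counter of value at least $n-1$ can never reset, since the other counters together gain at most $n-1$ and the sum would not increase. If two counters were at least $n-1$ at $s=N$, both would therefore exceed $N$ at $s=2N$. This is impossible, as the sum is then $2N$. So at $s=N$ all counters but one are at most $n-2$, and the remaining one is at least $N-n^2$. $\square$

### 5.4 Putting the Pieces Together

*Proof of Theorem 4.1.* Take $m$ large enough for Lemma 5.4. In a list $\Phi_Q$, call mechanism $k$ *light* if all $n$ pairs $(k,i)$ are light. Call the list

- *proper* if $A_{k,1}(Q),\dots,A_{k,n}(Q)$ partition $Q$ for every light $k$, and
- *lopsided* if $\max_i|A_{k,i}(Q)|\ge N-n^2$ for every light $k$.

A mechanism assigns each planted job exactly once. So by Lemma 5.3, $\Phi_Q(\mathbf p^Q)$ is proper with probability at least $1-\delta$. By Lemma 5.4, $\Phi_Q(\mathbf p^{[L]})$ is proper with probability at least $1-2\delta$. Hence, with probability at least $1-2^{L+1}\delta=3/4$, the lists $\Phi_Q(\mathbf p^{[L]})$ are proper for all $Q$ at once.

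On this event, (P2) and (4) show that the orders of each light mechanism form a partition system. By Lemma 5.5, $\Phi_Q(\mathbf p^{[L]})$ is then lopsided for some $Q$ of size $N$. So there is a fixed $Q$ of size $N$ for which this happens with probability at least $\frac34\cdot2^{-L}=6\delta$. By Lemma 5.4 again, $\Phi_Q(\mathbf p^Q)$ is lopsided with probability at least $5\delta$.

The conclusion of Lemma 5.3 fails for this $Q$ with probability at most $\delta$. By Lemma 3.1(c) and Markov's inequality, the column minima of the background sum to more than $1$ with probability at most $3\sigma\le\delta$. So some outcome has a lopsided list and avoids both failures.

For this outcome, $\mathbf p^Q$ has properties 1 and 2. Each light mechanism puts at least $N-n^2$ planted jobs, each of size at least $1$, on one machine. Each other mechanism has a heavy pair, and so a load greater than $2L>N$. This is property 3. $\square$

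*Proof of Theorem 1.1.* Apply Theorem 4.1 with a small $\varepsilon'$ in place of $\varepsilon$, and with $N$ a large multiple of $n$. The $N$ planted jobs force makespan at least $N/n$. Splitting them evenly and sending every other job to its fastest machine shows that

$$N/n\le\mathrm{OPT}\le(1+\varepsilon')N/n+1.$$

Every mechanism has makespan at least $N-n^2$. For suitable $\varepsilon'$ and $N$, depending only on $n$ and $\varepsilon$, this proves the theorem when $T=N/n$.

For general $T$, put $\lambda=nT/N$. Running a strategyproof mechanism on $\lambda\mathbf p$ and dividing its payments by $\lambda$ gives another strategyproof mechanism. Apply the previous case to these $K$ mechanisms, and multiply the resulting instance by $\lambda$. $\square$

*Proof of Corollary 1.2.* Take $0<\varepsilon<\min\{1,\gamma-1,n-\rho\}$ and fix $\widehat T=1+\varepsilon$. In case 1, form one mechanism for each string. In case 2, form one for each point of a finite subset of $\Omega$ that comes within distance $\tau$ of every point of $\Omega$. The number of mechanisms does not depend on $m$.

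Theorem 1.1 with $T=1$ gives an instance for which $\widehat T$ is correct and all these mechanisms have ratio above $\rho$. But $\rho$-consistency requires one of them to have ratio at most $\rho$. $\square$

*Proof of Corollary 1.3.* Let $P(M)$ be the probability of mechanism $M$, and let $\varepsilon\in(0,1)$. Since $\mathbb E\log_2(1/P(M))\le b$, Markov's inequality shows that the mechanisms with $P(M)\ge2^{-b/\varepsilon}$ have total probability at least $1-\varepsilon$. There are at most $2^{b/\varepsilon}$ of them. Applying Theorem 1.1 to them gives an instance with expected makespan at least $(1-\varepsilon)(n-\varepsilon)\,\mathrm{OPT}$. This exceeds $\rho\,\mathrm{OPT}$ for small $\varepsilon$. $\square$

## 6 Closing Remarks

A predicted schedule takes $m\lceil\log_2n\rceil$ bits and gives constant consistency (Christodoulou et al., 2024). We have shown that a number of bits independent of $m$ gives deterministic strategyproof mechanisms no improvement over $n$ as $m$ grows, even together with a close estimate of the optimum.

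Our proof does not determine how fast the prediction length must grow for unrestricted mechanisms. Its largest loss is the use of Ramsey's theorem in Lemma 5.5, and it would be interesting to know whether that loss is necessary. The proof also uses strategyproofness only through menus. Can the same hiding argument limit short predictions in other multi-parameter allocation problems?
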